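# Exact Limits of Displacement-Constraint Localization for Highly Connected Networks in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much connectivity is needed to localize a 3-D network whose configuration is not generic. Each node measures the relative positions of its neighbors, without noise, in a frame of unknown orientation. There are at least four anchors, and no four nodes are coplanar. For generic configurations, 4-connectivity is known to suffice. First, we prove that, for all sufficiently large $k$, the displacement-constraint protocol of Fang, Li, and Xie localizes every such $k$-connected network with at most $k^2$ nodes. For every $k\ge4$, we construct one with $k^2+1$ nodes on which it fails. Then, we construct a $k$-connected network with $2k^2$ nodes that no protocol can localize. Finally, for all sufficiently large $k$, a centralized procedure is shown to localize every such network with fewer than $2k^2$ nodes. Thus the worst-case size limit of the displacement method can be doubled, and no more. The limit of the displacement method is also found for large $k$ in 2-D space, and up to $O(k)$ when a bounded number of nodes may be coplanar.

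## I. Introduction

Network localization recovers the positions of free nodes from a few anchors and from measurements between neighbors. When the nodes share no orientation, a common approach is to turn the measurements into linear equations that do not depend on the local frames. This has been done for distances [3] and for local relative positions in 2-D space [4]. Fang, Li, and Xie [1], [2] unified five kinds of measurements through *displacement constraints*. A main feature of their method is that it can be applied to non-generic 3-D configurations. Their protocol converges to the true positions exactly when a certain matrix is nonsingular. A designer, however, usually wants a guarantee that can be read from the graph.

The known guarantees fall into two groups. The first assumes a generic configuration, i.e., algebraically independent coordinates. Gortler, Gotsman, Liu, and Thurston [5] proved that $(d+1)$-connected graphs are generically neighborhood affinely rigid in $\mathbb R^d$. It follows that displacement constraints localize every generic 4-connected 3-D network with four anchors. Generic conditions are also known for global distance rigidity [7] and for molecular frameworks [8].

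The second group allows non-generic configurations. Networks built one node at a time are treated in [1], and a graph condition for infinitesimal weak rigidity in 2-D space is given in [9]. Raz and Solymosi [10] showed that a planar framework with no three colinear nodes and at least $Cn^{3/2}\log n$ edges has a rigid part. On the negative side, Connelly, Gortler, and Theran [6] showed that neighborhood affine rigidity fails if the edge directions lie on a conic at infinity and the framework is not ruled on a quadric.

Algebraic independence cannot be tested from measurements. In the localization literature it is often illustrated by a weaker condition, *general position*, which means that no four nodes are coplanar. To our knowledge, the connectivity needed in general position has not been determined, either for the displacement method or for arbitrary methods. This paper answers both questions exactly for large connectivity, as shown in Table I.

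**Table I. Smallest $k$-connected network that is not localized.**

| Configuration | Method | Number of nodes | Source |
|---|---|---|---|
| 3-D, generic, $k\ge4$ | Displacement | No such network | [5] |
| 3-D, no four coplanar | Displacement | $k^2+1$ | Theorems 1, 2 |
| 3-D, no four coplanar | Best possible | $2k^2$ | Theorems 4, 5 |
| 2-D, no three colinear | Displacement | $k^2+k$ | Theorem 3 |
| At most $s$ nodes on a hyperplane, $s$ fixed | Displacement | $k^2/\lfloor s/2\rfloor+O(k)$ | Theorem 3 |

*The last four rows hold for all sufficiently large $k$.*

The contributions are as follows.

1. For large $k$, we find the exact size at which the protocol of [1] first fails on $k$-connected networks in general position. In 3-D space, no other linear constraint formed from one node's measurements improves this size.
2. We show that no constant connectivity makes all 3-D networks in general position localizable. For large $k$, the smallest ambiguous network has exactly $2k^2$ nodes.
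3. We give a centralized procedure that reaches this second limit. It alternates linear solves with nonlinear problems of bounded size.

Section II describes the model. Section III studies the structure of a network that is not localized. Section IV treats displacement constraints, and Section V treats arbitrary protocols. Section VI concludes the paper. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notations

A network $(\mathcal G,p)$ consists of an undirected graph $\mathcal G=\{\mathcal V,\mathcal E\}$ with $n$ nodes and positions $p_v\in\mathbb R^d$, where $d\in\{2,3\}$. A node is often identified with its position. We write $e_{uv}=p_v-p_u$, and $N[u]$ is the set consisting of $u$ and its neighbors.

A graph with more than $k$ nodes is *$k$-connected* if it stays connected after any $k-1$ or fewer nodes are deleted. In such a graph, every nonempty proper subset of $\mathcal V$ is left by at least $k$ edges. A *hyperplane* is a line if $d=2$ and a plane if $d=3$. A *rigid motion* is a map $y\mapsto Qy+t$ with $Q\in SO(d)$.

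**Assumption 1.** The integers $k,s$ satisfy $k>s\ge d$. The graph is $k$-connected, the nodes have distinct positions, and no hyperplane contains more than $s$ nodes. The anchors do not all lie on one hyperplane.

The case $s=d$ is called *general position*. Any $d+1$ nodes are then affinely independent.

### B. Sensor Measurements

Node $u$ has a local frame $\Sigma_u$ with an unknown orientation $Q_u\in SO(d)$. It measures $Q_u^Te_{uv}$ for each neighbor $v$. The distances, local bearings, angles, and ratios of distances at $u$ are functions of these data.

A configuration $q$ produces the same measurements as $p$, for suitable orientations, if and only if there are rigid motions $g_u$ such that
$$q_v=g_u(p_v),\qquad u\in\mathcal V,\ v\in N[u]. \tag{1}$$

**Definition 1.** A network is *measurement-localizable* if $p$ is the only configuration that satisfies (1) and agrees with $p$ at the anchors.

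If this property fails, no protocol can recover $p$ from the measurements and the anchors.

### C. Displacement Constraint

For any $d+1$ neighbors $v_0,\dots,v_d$ of $u$, there is a nonzero vector $\mu$ with $\sum_m\mu_me_{uv_m}=0$. Node $u$ can compute $\mu$ in its own frame. The corresponding *displacement constraint* on an estimate $q$ is
$$\sum_{m=0}^{d}\mu_m(q_{v_m}-q_u)=0. \tag{2}$$
As in [1], one constraint is imposed for every node and every set of $d+1$ of its neighbors.

**Definition 2.** A network is *displacement-localizable* if $p$ is the only configuration that satisfies all constraints (2) and agrees with $p$ at the anchors.

This is the notion of localizability used in [1]. It is shown there to be equivalent to the nonsingularity of the free-node block $D_{ff}$ of the information matrix, and to the global convergence of the gradient protocol to $p$.

The next lemma is the known link between affine dependencies and affine rigidity [5].

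**Lemma 1.** Under Assumption 1, $q$ satisfies the displacement constraints of $u$ if and only if there is an affine map $g$ with $q_v=g(p_v)$ for all $v\in N[u]$.

*Proof.* Affine maps preserve (2). Conversely, since $|N[u]|>s$, there are neighbors $v_1,\dots,v_d$ for which the vectors $e_{uv_m}$ are independent. Let $g$ be the affine map that takes $p$ to $q$ at $u,v_1,\dots,v_d$. For any other neighbor $v_0$, the constraint on $v_0,\dots,v_d$ has $\mu_0\ne0$. Both $q$ and $g(p)$ satisfy it, so $q_{v_0}=g(p_{v_0})$. ∎

**Lemma 2.** Let $d=3$, and let Assumption 1 hold. Suppose that a linear equation $\sum_{v\in N[u]}A_vq_v=c$, with matrix coefficients, holds for every placement of $N[u]$ consistent with the measurements of $u$. Then it follows from the displacement constraints of $u$.

*Proof.* The equation holds for $q_v=Qp_v+t$ for all $t$ and all $Q\in SO(3)$. Hence it holds for all $Q$ in the affine hull of $SO(3)$. The four diagonal rotations sum to zero, so this hull is a linear space. It contains $\frac12\big(I_3+\mathrm{diag}(1,-1,-1)\big)$, which has rank one, and it is closed under multiplication by rotations on either side. It therefore contains every rank-one matrix and equals $\mathbb R^{3\times3}$. Now apply Lemma 1. ∎

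### D. Two Tools from Discrete Geometry

**Lemma 3.** Let $F_0,\dots,F_d$ be affine subspaces of $\mathbb R^d$. Suppose that, for every $m$, any $m$ of them have a joint affine hull of dimension at least $m-1$. Then there are affinely independent points $y_i\in F_i$.

*Proof.* Rado's theorem [13] states that finite sets of vectors have linearly independent representatives if the union of any $m$ of the sets has rank at least $m$, for every $m$. Apply it to the vectors $(1,y)$, where $y$ runs over an affine basis of $F_i$. ∎

Affine independence is the nonvanishing of a determinant, and a product of nonzero polynomials is nonzero. Hence, if each node is restricted to an affine subspace, almost every placement satisfies the conclusion of Lemma 3 simultaneously for all the $(d+1)$-sets of nodes to which it applies.

A hyperplane *crosses* a set if it meets the set but does not contain it.

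**Lemma 4** (Matoušek's partition theorem [12]). For each $D\ge2$ there is a constant $C$ with the following property. Given $b$ points in $\mathbb R^D$ and an integer $2\le m<b$, the points can be partitioned into parts of size between $m$ and $2m$. Each part is enclosed in a relatively open simplex, not necessarily of full dimension, and every hyperplane crosses at most $C(b/m)^{1-1/D}$ of these simplices.

## III. Folds of a Highly Connected Network

Both kinds of failure will be described by one object. It is a lifting in the sense of scene analysis [14], [5].

**Definition 3. (Fold)** A *fold* is a family of affine functions $f_u:\mathbb R^d\to\mathbb R$, $u\in\mathcal V$, not all equal, such that $f_u(p_v)=f_v(p_v)$ whenever $v\in N[u]$.

Nodes with the same function form a *class*. Denote the classes by $V_1,\dots,V_b$, where $b\ge2$, and their functions by $\phi_1,\dots,\phi_b$. Two classes are *adjacent* if an edge joins them. Let
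$$z_v=f_v(p_v),\qquad B_i=\bigcup_{u\in V_i}N[u].$$
Then $\phi_i(p_v)=z_v$ for all $v\in B_i$. Distinct affine functions agree at most on a hyperplane, so
$$|B_i\cap B_j|\le s,\qquad i\ne j. \tag{3}$$
Both ends of every edge between $V_i$ and $V_j$ belong to $B_i\cap B_j$.

**Lemma 5.** Under Assumption 1, the following statements hold.

(a) A network that is not displacement-localizable has a fold.

(b) If a fold has all anchors in one class, the network is not displacement-localizable.

(c) A network that is not measurement-localizable has a fold whose classes carry pairwise distinct rigid motions $g_i$, where $g_i$ and $g_j$ agree on $B_i\cap B_j$.

*Proof.* (a) Let $q\ne p$ be a second solution. Let $z\in\mathbb R^n$ be a coordinate of $q-p$ that is not identically zero. By Lemma 1, $z$ agrees on each $N[u]$ with an affine function $f_u$. If these functions were all equal, they would vanish at the anchors and hence everywhere, a contradiction.

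(b) Let the anchors lie in $V_1$. Fix a nonzero vector $\xi$ and put $q_v=p_v+(z_v-\phi_1(p_v))\xi$. This fixes the anchors and satisfies (2) by Lemma 1. Since $|B_2|>s$, the function $\phi_2-\phi_1$ does not vanish on all of $B_2$. Hence $q\ne p$.

(c) Let $q\ne p$ satisfy (1) and fix the anchors. The motions $g_u$ are not all equal, since a common motion would fix the anchors and be the identity. Choose a vector $\lambda$ for which distinct motions $g_u$ give distinct functions $f_u=\lambda^Tg_u$. These functions form a fold, and the motion of $V_i$ takes $p$ to $q$ on $B_i$. ∎

We next give two properties of folds.

**Lemma 6.** Under Assumption 1, suppose that a node set $X$ meets every edge leaving a class $V_i$. If $|X|<k$, then $V_i\subseteq X$.

*Proof.* The graph $\mathcal G-X$ is connected, so $X$ contains either $V_i$ or its complement. In the second case the complement has fewer than $k$ nodes, so each of them has a neighbor in $V_i$. Then $B_i=\mathcal V$, and $|B_i\cap B_j|=|B_j|>s$ for $j\ne i$, contrary to (3). ∎

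Call a class *small* if it has at most $k/2$ nodes, and *large* otherwise. Let $T$ be the union of the small classes, and let $\ell$ be the number of large classes.

**Lemma 7. (Structure of a Fold)** Let $K=192s^2$. Suppose that Assumption 1 holds, $n\le2k^2$, and $k$ is sufficiently large in terms of $s$. Then, in every fold, $|T|\le K$ and every large class has at least $k-K$ nodes.

The proof is given in Appendix A. In particular, a large class exists, and
$$b\le \ell+K,\qquad \ell\le \frac{n}{k-K}. \tag{4}$$

## IV. Localizability by Displacement Constraints

### A. 3-D Networks

**Theorem 1. (Connectivity Condition for Displacement-Localizability)** There is a constant $k_0$ such that, for $k\ge k_0$, every $k$-connected network in general position in $\mathbb R^3$ with at least four anchors and $n\le k^2$ nodes is displacement-localizable.

The proof is given in Appendix B. One more node is enough to break the conclusion.

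**Theorem 2. (Failure at $k^2+1$ Nodes)** For every $k\ge4$, there is a $k$-connected network in general position in $\mathbb R^3$, with $k^2+1$ nodes and $k$ mutually adjacent anchors, that is measurement-localizable but not displacement-localizable.

*Proof.* Take a node $x$ and $k$ cliques
$$V_i=\{a_{ij}:0\le j\le k,\ j\ne i\},\qquad i=1,\dots,k.$$
Join $a_{ij}$ to $a_{ji}$ for $i,j\ge1$, and join $x$ to every $a_{i0}$. The anchors are the nodes of $V_1$.

Any two cliques are joined by $k$ disjoint paths: one direct edge, one path through each of the other $k-2$ cliques, and one through $x$. After $k-1$ deletions, every clique retains a node, and any two cliques remain connected. If $x$ survives, it retains a neighbor. Hence the graph is $k$-connected.

For $0\le i\le k$, let $\phi_i(y)=iy_1+i^2y_2+i^3y_3$. The plane $\Pi_{ij}=\{\phi_i=\phi_j\}$ has normal
$$(1,\ i+j,\ i^2+ij+j^2), \tag{5}$$
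which determines the pair $\{i,j\}$. These planes are therefore distinct.

Place $x$ at the origin and restrict $a_{ij}$ to $\Pi_{ij}$. Each plane is assigned to at most two nodes. Thus any two nodes involve a plane, and any four involve two distinct planes. By Lemma 3, almost every such placement is in general position.

Give $\phi_0$ to $x$ and $\phi_i$ to the nodes of $V_i$. For every edge, the functions of its two nodes agree at both ends. This is a fold, so the network is not displacement-localizable by Lemma 5(b).

Finally, suppose that (1) holds and that $q$ fixes the anchors. Two rigid motions that agree at three non-colinear points are equal. Hence the nodes of $V_i$ share one motion. The motions of $V_i$ and $V_j$ agree at $x,a_{ij},a_{ji}$, so they are equal. The anchors force this common motion to be the identity, and $q=p$. ∎

**Remark 1.** This network meets the standing assumptions of [1]. By Lemma 2, its spurious solutions also satisfy every linear constraint that a node can form from its own measurements. A different choice of such constraints, even with matrix weights, cannot remove them.

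**Remark 2.** In general position, the unit vector $\mu$ in (2) depends continuously on $p$, up to sign. Hence generic configurations near this example have arbitrarily small $\lambda_{\min}(D_{ff})$, while the volumes of all tetrahedra stay bounded away from zero. This eigenvalue is the noise margin used in [1].

### B. 2-D Networks and More Degenerate Configurations

**Theorem 3. (Limit under Bounded Degeneracy)** Fix $d\in\{2,3\}$ and $s\ge d$, and let $r=\lfloor s/2\rfloor$. Let $n^*$ be the least number of nodes in a network that satisfies Assumption 1 and is not displacement-localizable. For all sufficiently large $k$,
$$\frac{k^2}{r}-3Kk\ \le\ n^*\ \le\ \frac{k^2}{r}+4k,$$
where $K=192s^2$. If $d=s=2$, then $n^*=k^2+k$ for all sufficiently large $k$.

*Proof.* (Upper bound) Take $b=\lceil k/r\rceil+1$ cliques with $r(b-1)\ge k$ nodes each. Join every two cliques by $r$ disjoint edges, using each node exactly once. Any two cliques are joined by $r(b-1)$ disjoint paths, namely $r$ direct edges and $r$ paths through each other clique. Hence the graph is $k$-connected.

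Give the $i$th clique the function $\phi_i$ from Theorem 2, with $y_3=1$ when $d=2$. By (5), the hyperplanes $\Pi_{ij}$ are distinct. Restrict the $2r\le s$ ends of the edges between cliques $i$ and $j$ to $\Pi_{ij}$. Any $s+1$ nodes include two that are assigned different hyperplanes, and Lemma 3 applies to any $d+1$ of them that include these two. Thus almost every placement satisfies Assumption 1, with the first clique as the anchors.

By Lemma 5(b), this network is not displacement-localizable. It has at most $(k/r+2)(k+r)\le k^2/r+4k$ nodes, and exactly $k(k+1)$ nodes if $r=1$.

(Lower bound) We may assume $n\le2k^2$. Take a fold and a large class $V_i$. By (3), the edges between $V_i$ and any other class have at most $r$ ends on one of the two sides. So some set of at most $r(b-1)$ nodes meets all edges leaving $V_i$. Lemmas 6 and 7 give $r(b-1)\ge k-K$. Hence
$$n\ge(b-K)(k-K)\ge k^2/r-3Kk.$$

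(The case $d=s=2$) Suppose that a fold exists and $n<k(k+1)$. By (3), two classes are joined by at most one edge. By (4), $b\le k+O(1)$. A large class with fewer than $k$ nodes would be left by at least $2(k-K)>b$ edges. Hence every large class has at least $k$ nodes, and $\ell\le k$.

A large class $V_i$ is adjacent to at least $k$ classes, so some $x\in T$ has a neighbor in it. The node $x$ has neighbors in at least $k-K$ large classes, including $V_i$. No two of these classes are adjacent, since $x$ and the ends of a joining edge would violate (3). Thus $V_i$ is adjacent to at most $b-(k-K)\le2K$ classes, a contradiction. ∎

**Remark 3.** Replacing the vertices of a graph by cliques is a device used by Lovász and Yemini [11] for distance rigidity. By [5], it cannot defeat the displacement method on generic $(d+1)$-connected networks. The failures above depend on where the joining edges are placed.

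## V. Localizability by Arbitrary Protocols

Throughout this section, $d=s=3$.

### A. An Ambiguous Network

**Theorem 4. (Ambiguity at $2k^2$ Nodes)** For every $k\ge4$, there is a $k$-connected network in general position in $\mathbb R^3$, with $2k^2$ nodes and $k$ mutually adjacent anchors, that is not measurement-localizable. The second configuration is also in general position.

*Proof.* Define
$$P_\pm(\alpha,\beta,\gamma)=(\beta\gamma\pm\alpha,\ \ \gamma\alpha\pm\beta,\ \ -\alpha\beta\pm\gamma)^T. \tag{6}$$
Write $P_\pm=(X_\pm,Y_\pm,Z_\pm)^T$. With $\mathrm i=\sqrt{-1}$, we have
$$X_+=X_-+2\alpha,\qquad Y_\pm+\mathrm iZ_\pm=\pm(1\mp\mathrm i\alpha)(\beta+\mathrm i\gamma).$$
The number $-(1-\mathrm i\alpha)/(1+\mathrm i\alpha)$ has modulus one. Hence there is a screw motion $g_\alpha$ about the first axis, depending only on $\alpha$, that takes $P_-$ to $P_+$. Exchanging $\alpha$ with $\beta$ and $X$ with $Y$ gives a screw motion $h_\beta$ about the second axis with the same property. Thus
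$$g_\alpha\big(P_-(\alpha,\beta,\gamma)\big)=h_\beta\big(P_-(\alpha,\beta,\gamma)\big)=P_+(\alpha,\beta,\gamma). \tag{7}$$

Let $\alpha\in\{1,\dots,k\}$ and $\beta\in\{k^2+1,\dots,k^2+k\}$. For each pair, take two adjacent nodes $u_{\alpha\beta}$ and $w_{\alpha\beta}$. The nodes $u_{\alpha\beta}$ with a common $\alpha$ form a clique $U_\alpha$. The nodes $w_{\alpha\beta}$ with a common $\beta$ form a clique $W_\beta$.

Two cliques of the same family are joined by $k$ disjoint paths, one through each clique of the other family. The two families are joined by $k^2$ disjoint edges. Hence the graph is $k$-connected.

Give each node $v\in\{u_{\alpha\beta},w_{\alpha\beta}\}$ its own parameter $\gamma_v$, and set
$$p_v=P_-(\alpha,\beta,\gamma_v),\qquad q_v=P_+(\alpha,\beta,\gamma_v).$$
All nodes of $N[u_{\alpha\beta}]$ have first parameter $\alpha$, and all nodes of $N[w_{\alpha\beta}]$ have second parameter $\beta$. By (7), $q$ satisfies (1).

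We next check general position. As $\gamma$ varies, $P_-(\alpha,\beta,\gamma)$ traces the line $L_{\alpha\beta}$ through $-(\alpha,\beta,\alpha\beta)$ with direction $(\beta,\alpha,-1)$. Two such lines are skew if the following determinant is nonzero:
$$\det\begin{bmatrix}\alpha'-\alpha&\beta'-\beta&\alpha'\beta'-\alpha\beta\\ \beta&\alpha&-1\\ \beta'&\alpha'&-1\end{bmatrix}
=(1+\beta\beta')(\alpha-\alpha')^2-(1+\alpha\alpha')(\beta-\beta')^2 .$$
If $\alpha=\alpha'$ and $\beta\ne\beta'$, it is negative. If $\alpha\ne\alpha'$, the first product exceeds $k^4$ and the second is less than $k^4$. So the $k^2$ lines are pairwise skew.

The lines traced by $P_+$ are the images of the lines $L_{\alpha\beta}$ under $\mathrm{diag}(-1,-1,1)$, so they are pairwise skew as well. Each line carries two nodes. By Lemma 3, almost every choice of the $\gamma_v$ puts both $p$ and $q$ in general position.

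Take $U_1$ as the anchors. The configuration $g_1^{-1}(q)$ satisfies (1) and fixes the anchors. It differs from $p$, because it increases the first coordinate of every node of $U_2$ by $2$. ∎

**Remark 4.** The two configurations agree in all five kinds of measurements considered in [1], and the anchors keep their orientations. The use of two mutually orthogonal families was suggested by Lenz's construction for unit distances [16]. Here the members of the families are rigid motions.

### B. Connectivity Condition

The bound $2k^2$ is exact because a rigid ambiguity cannot contain certain small arrangements of classes.

**Definition 4. (Lock)** A *lock* in a fold is one of the following:

- (L1) two classes with $|B_i\cap B_j|=3$;
- (L2) three pairwise adjacent classes;
- (L3) a class $\{x\}$, another class $V_h$, and three further classes that are adjacent to both.

In (L2) and (L3), one edge is selected for each required adjacency. Rigid motions $g_i$ assigned to the classes of a lock are *compatible* if, in (L1), they agree at the three shared nodes, and, in (L2) and (L3), $g_i$ and $g_j$ agree at both ends of each selected edge between $V_i$ and $V_j$.

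**Lemma 8.** For compatible rigid motions, all classes of a lock (L1) or (L2) have the same motion. In a lock (L3), $V_h$ and the three further classes have the same motion.

The proof is given in Appendix C.

**Lemma 9.** Under Assumption 1, if $k$ is sufficiently large and $n<2k^2$, every fold contains a lock.

*Proof.* Suppose that there is no lock. Let $\Gamma$ be the adjacency graph of the classes. Since (L1) is absent, two classes are joined by at most one edge. So the degree of a class in $\Gamma$ equals the number of edges leaving it, which is at least $k$. Since (L2) is absent, adjacent classes have disjoint neighborhoods in $\Gamma$. Together with (4), this gives
$$2k\le b\le2k+5K,$$
and every degree in $\Gamma$ is at most $k+5K$.

A class with $a$ nodes, where $2\le a\le k-1$, is left by at least $a(k+1-a)\ge2(k-1)$ edges. Hence there is no such class.

Suppose that $\{x\}$ is a class. Choose a class $V_j$ adjacent to it, and a class $V_h\ne\{x\}$ adjacent to $V_j$. The neighborhoods of $\{x\}$ and $V_h$ in $\Gamma$ both avoid that of $V_j$, so they lie in one set of at most $k+5K$ classes. They therefore share at least $k-5K\ge3$ classes. This is a lock (L3).

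Thus every class has at least $k$ nodes, and $n\ge bk\ge2k^2$, a contradiction. ∎

**Theorem 5. (Connectivity Condition for Measurement-Localizability)** There is a constant $k_0$ such that, for $k\ge k_0$, every $k$-connected network in general position in $\mathbb R^3$ with at least four anchors and $n<2k^2$ nodes is measurement-localizable.

*Proof.* Otherwise, take the fold and the pairwise distinct motions given by Lemma 5(c). By Lemma 9, the fold contains a lock, and the motions are compatible on it. By Lemma 8, two of them are equal, a contradiction. ∎

### C. A Procedure That Attains the Limit

A *patch* is a set of nodes whose coordinates are known up to a rigid motion. Initially, the patches are the sets $N[u]$.

1. Compute the space $\mathcal Z$ of vectors $z\in\mathbb R^n$ that are affine functions of the coordinates on every patch.
2. Put $u$ and $v$ in the same class if the restriction of $\mathcal Z$ to $N[u]\cup N[v]$ has dimension four.
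3. For each class $V_i$, choose $u\in V_i$ and three vectors of $\mathcal Z$ that agree on $N[u]$ with the coordinates in $\Sigma_u$. Use their values as coordinates on $B_i$.
4. If there is only one class, align its coordinates with the anchors and stop.
5. Otherwise, find a lock. Solve for rigid motions that bring the coordinates of its classes into agreement at the nodes specified in Definition 4. Choose two classes $V_i,V_j$ whose motions Lemma 8 identifies. Add $B_i\cup B_j$, with the resulting coordinates, as a patch, and return to Step 1.

**Theorem 6. (Correctness of the Procedure)** Under the hypotheses of Theorem 5 and with exact arithmetic, the procedure returns $p$ within $n$ rounds. Each round uses linear algebra and a search of size polynomial in $n$, and at most one polynomial system of bounded size.

*Proof.* Assume inductively that all patches are correct. Each $z\in\mathcal Z$ agrees on $N[u]$ with a unique affine function $f_u^z$ of $p$. The space $\mathcal Z$ contains the four-dimensional space of global affine functions. Hence the test in Step 2 succeeds exactly when $f_u^z=f_v^z$ for all $z\in\mathcal Z$.

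It follows that every $z\in\mathcal Z$ is a single affine function on $B_i$. Step 3 therefore gives the true coordinates of $B_i$ in $\Sigma_u$, and Step 4 is correct.

Suppose that there are several classes. A vector $z\in\mathcal Z$ outside finitely many proper subspaces defines a fold with exactly these classes. By Lemma 9, a lock exists.

Let $\psi_i$ be the unknown rigid motion from the global frame to the frame used for $B_i$. The system in Step 5 involves at most five rigid motions and a bounded number of nodes. It has the solution $(\psi_i^{-1})$. For any solution $(\tau_i)$, the motions $\tau_i\psi_i$ are compatible. By Lemma 8, $\tau_i\psi_i=\tau_j\psi_j$ for the chosen pair, so the new patch is correct.

The space $\mathcal Z$ only shrinks, so classes never split. The new patch merges two of them. Hence there are at most $n$ rounds. ∎

## VI. Conclusion

This paper determined what connectivity guarantees when genericity is weakened to general position. For large $k$, displacement constraints localize all $k$-connected 3-D networks with up to $k^2$ nodes, and the measurements determine all those with up to $2k^2-1$ nodes. Both bounds are exact. In the worst case, the connectivity required for $n$ nodes can thus be lowered from about $\sqrt n$ to about $\sqrt{n/2}$, and no further.

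The 3-D examples exist for every $k\ge4$, but the matching positive results are proved only for large $k$, and $k_0$ has not been computed. The procedure of Section V-C is centralized and assumes exact data. The thresholds for small $k$, and a distributed version that tolerates noise, are left for future work.

## Appendix

### A. Proof of Lemma 7

We count pairs inside the parts of a partition. This is a standard technique in incidence geometry; see, e.g., [15].

There are fewer than $4k$ large classes, so
$$b\le|T|+4k. \tag{8}$$
We first show that $b\le8k$ and $|T|\le K$. This is clear if $T$ is empty, so assume that it is not.

Regard $\phi_1,\dots,\phi_b$ as distinct points in the space $\mathbb R^{d+1}$ of affine functions. Each node $v$ defines a hyperplane
$$H_v=\{\phi:\phi(p_v)=z_v\}$$
in this space. Two facts will be used.

First, any two points $\phi_i,\phi_j$ lie together on $H_v$ for at most $s$ nodes $v$, because such nodes satisfy $\phi_i(p_v)=\phi_j(p_v)$.

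Second, if $v\in T$, then $H_v$ contains at least $k/(2s)$ of the points. Indeed, $v$ has more than $k/2$ neighbors outside its class. By (3), at most $s$ of them lie in any one class. Every class $V_j$ that contains one has $\phi_j\in H_v$.

Let $C$ be a constant for which Lemma 4 holds in dimensions three and four. Put
$$\rho=\Big(\frac{k}{4sC}\Big)^{4/3},\qquad m=\max\{2,\lceil b/\rho\rceil\}\le2+\frac b\rho .$$
Since $b\ge k/(2s)$, we have $m<b$ for large $k$. In the partition given by Lemma 4, every hyperplane crosses at most $C(b/m)^{3/4}\le k/(4s)$ simplices.

Fix $v\in T$. If a part has exactly one point on $H_v$, it also has a point off $H_v$, so its simplex is crossed. Hence at least $k/(4s)$ points on $H_v$ share their part with another point on $H_v$. This gives at least $k/(8s)$ pairs that lie on $H_v$ and within one part.

There are at most $bm$ pairs within parts, and each is counted for at most $s$ nodes. Therefore
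$$|T|\le\frac{8s^2b}{k}\Big(2+\frac b\rho\Big). \tag{9}$$
Since $b\le n\le2k^2$, the right side is $O(k^{-1/3})\,b$. So $|T|\le b/2$ for large $k$, and (8) gives $b\le8k$. Also $\rho\ge8k$ for large $k$. Substituting these bounds into (9) gives $|T|\le192s^2=K$.

Now let a large class have $a\le k$ nodes. It is left by at least $a(k+1-a)$ edges. By (3), at most $s^2/4$ edges join any two classes. Hence
$$\frac k2(k+1-a)\le\frac{s^2b}{4}\le2s^2k,$$
and $a\ge k-4s^2\ge k-K$. ∎

### B. Proof of Theorem 1

Suppose that $n\le k^2$ and that the network is not displacement-localizable. Take a fold, with $k$ sufficiently large. Since $s=3$, (3) has two consequences.

- (F1) Two adjacent classes are joined by one edge, or by two edges with a common end. We call a node that meets all these edges a *guard* of the pair.
- (F2) If $B_i\cap B_j$ contains a node outside $V_i\cup V_j$, at most one edge joins $V_i$ and $V_j$. If it contains two such nodes, no edge does.

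For a large class $V_i$, let $T_i$ be the set of nodes of $T$ that have a neighbor in $V_i$.

*Step 1: Every large class has at least $k-1$ nodes.* By (4), $b\le k+3K$. A large class with at most $k-2$ nodes would be left by at least $3(k-K)>2b$ edges, contrary to (F1). It follows that $\ell\le k+1$.

*Step 2: $\ell\le k$.* Suppose that $\ell=k+1$. Since $(k+1)(k-1)=k^2-1$, we have $b\le k+2$, and at least $k$ classes have exactly $k-1$ nodes. This gives $k(k-1)$ nodes that each have at least two neighbors outside their class.

Each such node lies in at least two sets $B_j$. If it lies in only two, it has two neighbors in a single other class. By (F1), this happens for at most $\binom b2$ nodes. Every remaining node lies in at least three of the intersections $B_i\cap B_j$. Hence
$$3k(k-1)-2\binom b2\le\sum_{i<j}|B_i\cap B_j|\le3\binom b2 .$$
This gives $6k(k-1)\le5(k+2)(k+1)$, which is false for $k\ge22$.

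*Step 3: A large class with $T_i\ne\emptyset$ has at least $k$ nodes.* Let $x\in T_i$. By (F1), $x$ has neighbors in at least $(k-K)/2$ large classes. By (F2), each of these classes other than $V_i$ is joined to $V_i$ by at most one edge. So the number of edges leaving $V_i$ is at most
$$2(\ell-1)-\Big(\frac{k-K}2-1\Big)+2K<2(k-1).$$
A class with $k-1$ nodes is left by at least $2(k-1)$ edges. The claim now follows from Step 1.

*Step 4: Every large class has $T_i\ne\emptyset$.* Suppose that $V_1$ is large and $T_1=\emptyset$. Choose one guard for each class adjacent to $V_1$. There are at most $\ell-1\le k-1$ guards, so by Lemma 6 they include all of $V_1$. Therefore $\ell=k$, $|V_1|=k-1$, and $V_1$ is adjacent to every other large class. Moreover, every guard lies in $V_1$, however the guards are chosen.

Either end of a single joining edge could serve as a guard. Hence each other large class $V_j$ is joined to $V_1$ by exactly two edges $c_jy_j$ and $c_jy_j'$, with $c_j\in V_1$.

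The same conclusion cannot hold with $1$ and $j$ exchanged. Thus $T_j\ne\emptyset$, and $|V_j|\ge k$ by Step 3. Now
$$k^2\ge n\ge(k-1)+k(k-1)+|T|.$$
So $T$ is a single class $\{x\}$, and every large class other than $V_1$ has exactly $k$ nodes.

The nodes $y_j,y_j'$ belong to $B_1$. They have no neighbor in a third large class $V_h$, because $B_1\cap B_h$ already contains $c_h,y_h,y_h'$. By (3) applied to $V_1$ and $\{x\}$, at most three of all the nodes $y_j,y_j'$ are adjacent to $x$.

Choose $j$ such that neither $y_j$ nor $y_j'$ is adjacent to $x$. Deleting $c_j$ and the other $k-2$ nodes of $V_j$ then separates $\{y_j,y_j'\}$ from $x$. This contradicts $k$-connectivity.

*Step 5: Conclusion.* By Steps 3 and 4, $T\ne\emptyset$ and every large class has at least $k$ nodes. Hence $\ell\le k-1$.

For a large class $V_i$, let $\nu_i\le k-2$ be the number of large classes adjacent to it. One guard for each of these classes, together with $T_i$, meets all edges leaving $V_i$. Since $|V_i|\ge k$, Lemma 6 gives $\nu_i+|T_i|\ge k$. Thus
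$$|T_i|\ge2,\qquad \nu_i\ge k-K \tag{10}$$
for every large class. In particular, $\ell>k-K$.

By the pigeonhole principle, some pair of nodes of $T$ is contained in $T_i$ for at least $(k-K)/K^2$ large classes. By (F2), no two of these classes are adjacent. Each of them therefore has
$$\nu_i\le k-1-\frac{k-K}{K^2}<k-K$$
for large $k$, contrary to (10). ∎

### C. Proof of Lemma 8

In general position, two rigid motions that agree at three nodes are equal. This proves the case (L1).

*Case (L2).* Let the classes be $V_1,V_2,V_3$. After composing all motions with $g_3^{-1}$, we may assume that $g_3$ is the identity. Let $xy$ be the selected edge with $x\in V_1$ and $y\in V_2$. Put
$$x'=g_1(p_x)=g_2(p_x),\qquad y'=g_1(p_y)=g_2(p_y).$$

If $x'=p_x$, then $g_2$ fixes $x$ and both ends of the edge between $V_2$ and $V_3$, so $g_2=g_3$. Likewise, $y'=p_y$ gives $g_1=g_3$. In either case, the remaining motion agrees with the two equal ones at the ends of its two selected edges. These are at least three nodes, so all three motions are equal.

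Suppose instead that $x'\ne p_x$ and $y'\ne p_y$. Let $S$ be the set of ends of the two selected edges that meet $V_3$. It meets all three classes, so $|S|\ge3$. Each node of $S$ is fixed by $g_1$ or by $g_2$. It is therefore equidistant from $p_x$ and $x'$, and also from $p_y$ and $y'$. The two bisecting planes both contain $S$, so they coincide.

Let $\sigma$ be the reflection in this plane. Neither $x$ nor $y$ lies on the plane. Hence $g_1$ and $\sigma$ agree at four distinct nodes, namely $x$, $y$, and the ends of the edge between $V_1$ and $V_3$. These nodes are not coplanar, so $g_1=\sigma$. This is impossible, since $g_1$ preserves orientation.

*Case (L3).* We may assume that $g_h$ is the identity. The motions of the three further classes all take $p_x$ to the same point $x'$. Each of them fixes both ends of its selected edge to $V_h$. These ends comprise at least four nodes, all equidistant from $p_x$ and $x'$. No four nodes are coplanar, so $x'=p_x$. Each of the three motions now fixes three nodes and is the identity. ∎
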